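# Activations as Offsets: A Short Proof of the Self-Consistent Representer Theorem

Claude

*Autonomous unpublished manuscript*

***Abstract*—How much analysis does the self-consistent representer theorem need? The theorem says that an activation $\sigma$ is a critical point of the $H^2$-regularized risk of a network with frozen weights exactly when $\sigma=\sigma_{\rm base}-\frac1\lambda G*\bar\mu_\sigma$, where $G$ is a Green's function and $\bar\mu_\sigma$ is an atomic measure on the network's own pre-activations. Its original proof imports the derivative of a deep network with respect to its activation. We give a self-contained proof from one exact identity: on the training set, changing the activation is the same as adding a constant to each neuron's output on each sample. A first-order expansion in these finitely many constants proves the theorem, for every depth and every $C^1$ base activation, bounded or not. Existence of minimizers, spline structure and localization take a few more lines. We also show that the Lipschitz lemma behind the accompanying uniqueness theorem is false, and we recover uniqueness and geometric convergence when the base activation has a locally Lipschitz derivative.**

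***Index Terms*—activation functions, representer theorems, reproducing kernels, backpropagation, exponential splines**

## I. Introduction

A recent paper [1] freezes the weights of a feedforward network and optimizes the activation shared by its neurons, penalizing the $H^2$ distance from a base activation. Its main result [1, Thm. 6] identifies the critical points with the solutions of

$$\sigma^\star=\sigma_{\rm base}-\tfrac1\lambda\,G*\bar\mu_{\sigma^\star}.\tag{1}$$

The content of this result is that the risk is differentiable in $\sigma$ with gradient $G*\bar\mu_\sigma$. In [1] that formula is quoted from a companion manuscript [2].

The difficulty is that a perturbation $\eta$ of the activation acts in all layers at once, so it moves the points at which it is itself evaluated. The direct approach linearizes each layer jointly in the function and its argument, carries the remainders through the network, solves the resulting linear recursion, and transposes the solution.

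An exact substitution replaces these steps. Record the number that $\eta$ adds to each neuron's output on each sample, and feed those numbers to the *unperturbed* network as constant offsets. The two networks then perform the same computation. The risk becomes an ordinary $C^1$ function of finitely many variables, whose partial derivatives are the weights of $\bar\mu_\sigma$. A single inequality, the same at every depth, accounts for the moving evaluation points.

*a) Contributions:*

1) **Existence (§III).** Minimizers exist by pointwise convergence, without a compact embedding or a bound on the operating range (Theorem 3).
2) **The representer theorem (§IV).** We prove both directions of (1), with the exact coefficients and under weaker hypotheses than in [1] (Theorem 4). Spline structure and localization follow (Corollary 5). Uniqueness and convergence of Picard iteration need no fixed-point theorem (Theorem 6, Lemma 7).
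3) **A correction (§V).** Under the assumptions of [1], convexity on balls and uniqueness of the minimizer can each fail for every $\lambda$ (Proposition 8). Equation (1) is unaffected.

*b) Relation to prior work:* The problem and the statement (1) are from [1]. Representer theorems go back to Kimeldorf and Wahba [6], and their shortest proof is by orthogonal projection [9]. Dinuzzo [5] and Bohn, Griebel and Rieger [3] treat compositions, with kernels centered at the hidden values, and Chen, Zhong and Ma [4] treat Kolmogorov–Arnold networks. Projection places a *minimizer* in a span of kernels. It does not determine the coefficients or give a converse, so it does not prove (1). An integral equation for minimizers is also derived in [3], layer by layer, with a separate function in each layer.

The closest earlier equation is due to Marra, Zanca, Betti and Gori [8]. They obtain a Green's function expansion at the pre-activations from stationarity, with coefficients that they describe as formal. They give each neuron its own activation and vary one at a time, so the evaluation points of the varied function stay fixed.

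Expanding a computation in additive errors at its nodes is Linnainmaa's device [7], and it is one origin of backpropagation. Our step is to choose those errors so that they reproduce a change of the shared activation exactly. The case of zero offsets is the invariance used in [3] and in [1, Lem. 12].

*c) Organization:* §II fixes notation, §III–§V state the results, and §VI compares the arguments. All proofs are in Appendix A. The proof of the main theorem depends only on Lemma 2, and no proof uses a result of [1] or [2].

## II. Preliminaries

Fix samples $(x_i,y_i)_{i=1}^n$, weights $W_k$ and biases $b_k$. On input $h_0=x$ the network computes

$$z_k=W_kh_{k-1}+b_k\quad(1\le k\le L),\qquad h_k=\sigma(z_k)\quad(1\le k<L),$$

and returns $F_\sigma(x)=z_L$. Its risk is $\mathcal L(\sigma)=\frac1n\sum_i\ell(F_\sigma(x_i),y_i)$. The activation ranges over $\mathcal A=\sigma_{\rm base}+H^2(\mathbb R)$.

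**Assumption 1.** The base activation is in $C^1(\mathbb R)$, and each loss $\ell(\cdot,y_i)$ is nonnegative and $C^1$.

This assumption is in force throughout. The paper [1] also requires $\sigma_{\rm base}\in C_b^1$ and a locally Lipschitz loss gradient. Dropping boundedness admits GELU, the base used in its experiments.

A *site* $a=(i,k,j)$ is neuron $j$ of hidden layer $k$ on sample $i$. With $N$ hidden neurons there are $nN$ sites. Write $z_a(\sigma)$ for the pre-activation at $a$. The *adjoint state* $p_{i,k}$ is the gradient of the $i$th loss with respect to the hidden vector $h_k$, that is,

$$p_{i,L-1}=W_L^\top\nabla\ell(F_\sigma(x_i),y_i),\qquad p_{i,k}=W_{k+1}^\top\operatorname{diag}\big(\sigma'(z_{k+1}(x_i))\big)\,p_{i,k+1}.\tag{2}$$

The data-averaged *perceptual measure* of [1] is

$$\bar\mu_\sigma=\sum_a c_a(\sigma)\,\delta_{z_a(\sigma)},\qquad c_{(i,k,j)}(\sigma)=\tfrac1n\,(p_{i,k})_j.\tag{3}$$

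Thus $c_a(\sigma)$ is the derivative of the risk with respect to the output of site $a$.

As in [1], the inner product on $H^2=H^2(\mathbb R)$ is $\langle\eta,\zeta\rangle=\int(\eta-\eta'')(\zeta-\zeta'')$. We write $\|\cdot\|$ for its norm and $B_R$ for the closed ball of radius $R$ about $0$. Put

$$G(u)=\tfrac14(1+|u|)e^{-|u|}.$$

This function is $C^2$, with $G''(u)=\frac14(|u|-1)e^{-|u|}$. We need one standard fact about the space.

**Lemma 2** (Evaluation)**.** *Every $\eta\in H^2$ is $C^1$, and for all $z\in\mathbb R$,*

$$\eta(z)=\langle G(\cdot-z),\eta\rangle,\qquad|\eta(z)|\le\tfrac12\|\eta\|,\qquad|\eta'(z)|\le\tfrac12\|\eta\|.$$

## III. The Variational Problem

For $\lambda>0$ and $\sigma=\sigma_{\rm base}+s$, the objective is

$$J_\lambda(\sigma)=\mathcal L(\sigma)+\tfrac\lambda2\|s\|^2.$$

We regard it as a function of $\sigma$ or of $s$, as convenient.

**Theorem 3** (Existence; cf. [1, Thm. 5])**.** *For each $\lambda>0$, $J_\lambda$ has a minimizer on $\mathcal A$. All minimizers satisfy $\|s\|^2\le2\mathcal L(\sigma_{\rm base})/\lambda$.*

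The proof (Appendix A) uses the familiar fact that weak convergence in a reproducing kernel space implies pointwise convergence. With a common Lipschitz constant, this is enough to pass to the limit in the forward pass.

## IV. The Representer Theorem by Constant Offsets

**Theorem 4** (Self-consistent representer theorem; cf. [1, Thm. 6])**.** *The objective is Fréchet differentiable at every $\sigma=\sigma_{\rm base}+s\in\mathcal A$, with*

$$\nabla J_\lambda(\sigma)=\lambda s+G*\bar\mu_\sigma.\tag{4}$$

*In particular, $\sigma$ is a critical point if and only if $s=-\frac1\lambda G*\bar\mu_\sigma$.*

The proof (Appendix A) writes $\mathcal L(\sigma+\eta)=f(e)$. Here $f$ is the risk of the $\sigma$-network as a function of offsets at its sites, and $e_a=\eta(z_a(\sigma+\eta))$. The function $f$ does not depend on $\eta$. Replacing $e_a$ by $\eta(z_a(\sigma))$ costs a small slope times a small displacement, which is negligible to first order.

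**Corollary 5** (Structure and localization; cf. [1, Cors. 7, 8])**.** *At a critical point $\sigma^\star=\sigma_{\rm base}+s^\star$,*

$$s^\star(u)=-\frac1\lambda\sum_a c_a(\sigma^\star)\,G\big(u-z_a(\sigma^\star)\big).$$

*Hence $s^\star$ is a $C^2$ exponential spline with at most $nN$ knots $z_a(\sigma^\star)$, and its pieces lie in $\operatorname{span}\{e^{u},ue^{u},e^{-u},ue^{-u}\}$. If $d(u)$ is the distance from $u$ to an interval containing the knots, then*

$$|s^\star(u)|\le\frac{\|\bar\mu_{\sigma^\star}\|_{\rm TV}}{4\lambda}\,(1+d(u))\,e^{-d(u)}.$$

### A. Uniqueness and Picard iteration

Put $\Phi_0(s)=G*\bar\mu_{\sigma_{\rm base}+s}$ and $\Phi=-\Phi_0/\lambda$. By (4), $\Phi(s)=s-\frac1\lambda\nabla J_\lambda(s)$, so iterating $\Phi$ is gradient descent, as observed in [1, Prop. 10].

For $R>0$, let $L_R\in[0,\infty]$ be the Lipschitz constant of $\Phi_0$ on $B_R$, and define

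$$M_R=\tfrac12\sup_{s\in B_R}\|\bar\mu_{\sigma_{\rm base}+s}\|_{\rm TV},\qquad K_R=\sup_{\substack{s,t\in B_R,\ s\ne t\\ \|t''\|_\infty\le R}}\frac{\|\Phi_0(s)-\Phi_0(t)\|}{\|s-t\|}.$$

Clearly $K_R\le L_R$. The smaller constant suffices because each iterate need only be compared with a minimizer, whose curvature is bounded by (1).

**Theorem 6** (Large regularization; cf. [1, Thm. 9])**.** *Suppose that*

$$\lambda>\max\{2\mathcal L(\sigma_{\rm base})/R^2,\ M_R/R,\ K_R\}.$$

*Then: (i) $\Phi(B_R)\subseteq B_R$; (ii) $J_\lambda$ has exactly one global minimizer $s^\star$, which lies in $B_R$ and is the only critical point there; (iii) for all $s\in B_R$ and $m\ge1$,*

$$\|\Phi^m(s)-s^\star\|\le(K_R/\lambda)^m\|s-s^\star\|;$$

*(iv) if also $\lambda>L_R$, then on $B_R$ the map $\Phi$ contracts by the factor $L_R/\lambda$ and $J_\lambda$ is $(\lambda-L_R)$-strongly convex.*

The threshold in [1, Thm. 9] has $L_R$ in place of $K_R$. Whenever that threshold is finite, Theorem 6 therefore gives all four conclusions of that theorem. Our threshold is finite for the usual smooth activations and losses.

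**Lemma 7** (Finite threshold)**.** *For every $R>0$, $M_R<\infty$. If $\sigma_{\rm base}'$ and the loss gradients are locally Lipschitz, then $K_R<\infty$ as well.*

## V. The Limits of the Contraction Argument

Lemma 4 of [1] asserts that $L_R$ is always finite. With two hidden layers, however, the weights (2) involve $\sigma'$ at points that move with $\sigma$, and the derivative of an $H^2$ function need not be Lipschitz. Three hidden neurons give a counterexample.

Take one sample $x=1$, zero biases, $W_1=(1,-1)^\top$, $W_2=(1,-1)$, $W_3=1$, and the loss $\ell(F)=e^F$. Then

$$F_\sigma=\sigma\big(\sigma(1)-\sigma(-1)\big).\tag{5}$$

Let $\psi(u)=\exp(-|u|^{7/4})$.

**Proposition 8** (Failure of convexity and of uniqueness)**.** *For the network* (5)*:*

*(i) If $\sigma_{\rm base}(u)=e^{-u^2}$, then for all $\lambda,R>0$ the objective is not convex on $B_R$, and $L_R=\infty$.*

*(ii) If $\sigma_{\rm base}=\psi$, then for every $\lambda>0$ the objective has at least two global minimizers.*

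Both examples satisfy the standing assumptions of [1]. By (i), even a smooth base does not guarantee strong convexity on a ball for large $\lambda$. By (ii), uniqueness for large $\lambda$ requires some hypothesis beyond $\sigma_{\rm base}\in C_b^1$, such as the one in Lemma 7.

## VI. Discussion

*a) What the proof removes:* The only derivatives of the network that we take are in finitely many real variables. Table I lists what each statement rests on.

| Statement | Argument in [1] | Argument here |
|---|---|---|
| Representer equation | Function-space derivative of the network, imported from [2] | Identity (6) and inequality (7) |
| Existence | Direct method, operating-radius lemma, Rellich–Kondrachov | Direct method, pointwise convergence |
| Uniqueness and convergence | Lipschitz lemma (false in general), Banach's theorem, strong convexity | Comparison with a minimizer, Lemma 7 |

TABLE I. INGREDIENTS OF THE TWO TREATMENTS.

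*b) Limitations:* We have not had access to [2], so we know its derivative formula only as quoted in [1] and cannot compare with its proof line by line. We do not treat the shift identity, the extremal problems or the Galerkin results of [1]. The quantitative Galerkin bound [1, Cor. 19] uses a finite $L_R$, and in view of Proposition 8 it needs a separate argument for deep networks.

## Appendix A
## Proofs

*Proof of Lemma 2.* Let $g(u)=\frac12e^{-|u|}$ and $w=\eta-\eta''$, so that $\|w\|_{L^2}=\|\eta\|$. The Fourier transform of $g$ is $(1+\xi^2)^{-1}$, hence $\eta=g*w$ and $\eta'=g'*w$. These are convolutions of two $L^2$ functions, so they are continuous. Since $\|g\|_{L^2}=\|g'\|_{L^2}=\frac12$, Cauchy–Schwarz gives both bounds. Finally $G-G''=g$ is even, so $\langle G(\cdot-z),\eta\rangle=(g*w)(z)=\eta(z)$. □

*Proof of Theorem 3.* Since $\ell\ge0$, a minimizing sequence $(s_m)$ is bounded, and we may assume $s_m\rightharpoonup s$. By Lemma 2 the $s_m$ converge pointwise to $s$ and share a Lipschitz constant. Hence $u_m\to u$ implies $(\sigma_{\rm base}+s_m)(u_m)\to(\sigma_{\rm base}+s)(u)$. Applying this at each layer shows that the outputs converge, and so do the risks. As $\|s\|\le\liminf\|s_m\|$, the limit is a minimizer. Every minimizer satisfies $\frac\lambda2\|s\|^2\le J_\lambda(\sigma_{\rm base})=\mathcal L(\sigma_{\rm base})$. □

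***Proof of Theorem 4.*** Fix $\sigma$, and abbreviate $z_a=z_a(\sigma)$ and $c_a=c_a(\sigma)$. For $e\in\mathbb R^{nN}$, run the network with activation $\sigma$, adding the constant $e_a$ to the output of each site $a$. Call the resulting pre-activations $Z_a(e)$ and the risk $f(e)$. These are compositions of $C^1$ maps between Euclidean spaces. We have $Z_a(0)=z_a$ and, by the definition (3), $\partial_af(0)=c_a$.

Given $\eta\in H^2$, choose $e_a=\eta(z_a(\sigma+\eta))$. Under the activation $\sigma+\eta$, site $a$ outputs $\sigma(z_a(\sigma+\eta))+e_a$, which is the rule of the offset network. The two forward passes therefore coincide:

$$\mathcal L(\sigma+\eta)=f(e),\qquad e_a=\eta(Z_a(e)).\tag{6}$$

Let $\|\eta\|\to0$. Lemma 2 gives $|e_a|\le\frac12\|\eta\|$, so $Z_a(e)\to z_a$. It also gives

$$|e_a-\eta(z_a)|\le\tfrac12\|\eta\|\,|Z_a(e)-z_a|=o(\|\eta\|).\tag{7}$$

Expanding $f$ at $0$,

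$$\mathcal L(\sigma+\eta)-\mathcal L(\sigma)=\sum_ac_ae_a+o(\|\eta\|)=\sum_ac_a\eta(z_a)+o(\|\eta\|).$$

The last sum equals $\langle G*\bar\mu_\sigma,\eta\rangle$ by Lemma 2. The penalty has gradient $\lambda s$, and (4) follows. □

*Proof of Corollary 5.* Substitute (3) into (1). The kernel $G$ is $C^2$, and on each side of $0$ it lies in the stated span, which is translation invariant. Since $G$ is positive, even and decreasing on $[0,\infty)$, we have $|G*\bar\mu_{\sigma^\star}(u)|\le\|\bar\mu_{\sigma^\star}\|_{\rm TV}\,G(d(u))$. □

*Proof of Theorem 6.* We have $\|G\|^2=G(0)=\frac14$ and $|G''|\le\frac14$. Thus, for $s\in B_R$, both $\|\Phi(s)\|$ and $\|\Phi(s)''\|_\infty$ are at most $M_R/\lambda\le R$. This proves (i).

By Theorems 3 and 4, minimizers exist, lie in $B_R$, and are fixed by $\Phi$. Let $s^\star$ be one. Then $\|(s^\star)''\|_\infty=\|\Phi(s^\star)''\|_\infty\le R$, so the definition of $K_R$ gives

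$$\|\Phi(s)-s^\star\|\le(K_R/\lambda)\,\|s-s^\star\|\qquad(s\in B_R).$$

This excludes any other fixed point in $B_R$, proving (ii). Iterating it proves (iii).

For (iv), the contraction factor comes from the definition of $L_R$. By (4) and Cauchy–Schwarz,

$$\langle\nabla J_\lambda(s)-\nabla J_\lambda(t),\,s-t\rangle\ge(\lambda-L_R)\|s-t\|^2\qquad(s,t\in B_R),$$

which is strong convexity. □

*Proof of Lemma 7.* All constants below are uniform over $B_R$ and independent of $\lambda$. For $s\in B_R$ we have $|s|,|s'|\le R/2$, so the activations $\sigma_{\rm base}+s$ and their derivatives are uniformly bounded on each compact interval. Going through the layers in order, all pre-activations stay in one compact interval $I$, and the outputs stay bounded. By (2), each $c_a$ is a fixed polynomial in the slopes at the sites and the entries of the loss gradients. These arguments are bounded, so $M_R<\infty$.

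Now let $\sigma=\sigma_{\rm base}+s$ and $\tau=\sigma_{\rm base}+t$, where $s,t\in B_R$ and $\|t''\|_\infty\le R$. Put $r=\|s-t\|$. Both $\tau$ and $\tau'$ are Lipschitz on $I$ with a uniform constant $C$. By Lemma 2, for $u,v\in I$,

$$|\sigma(u)-\tau(v)|\le\tfrac r2+C|u-v|,\qquad|\sigma'(u)-\tau'(v)|\le\tfrac r2+C|u-v|.$$

The first inequality, applied at each layer, shows that the pre-activations and outputs of the two networks differ by $O(r)$. The slopes then differ by $O(r)$ by the second inequality, and the loss gradients do so by hypothesis. Hence $c_a(\sigma)-c_a(\tau)=O(r)$. For $\|\eta\|\le1$, Lemma 2 now gives

$$\langle\Phi_0(s)-\Phi_0(t),\eta\rangle=\sum_a\big[c_a(\sigma)\,\eta(z_a(\sigma))-c_a(\tau)\,\eta(z_a(\tau))\big]=O(r),$$

uniformly in $\eta$. Thus $K_R<\infty$. □

*Proof of Proposition 8.* The function $\psi$ lies in $C_b^1\cap H^2$. Indeed, $\psi'$ is absolutely continuous, $\psi''=O(|u|^{-1/4})$ near $0$, and $\psi,\psi',\psi''$ decay rapidly. Fix a smooth, compactly supported, odd function $\eta$ that vanishes on $[-\frac12,\frac12]$ and has $\eta(1)=\frac12$.

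Both bases are even. Suppose that $s$ is even and that $\sigma=\sigma_{\rm base}+s$ satisfies

$$\sigma(u)=\sigma(0)-\kappa|u|^{7/4}+O(u^2)\quad(u\to0),\qquad\kappa>0.\tag{8}$$

For $|\theta|\le\frac12$, (5) gives $F_{\sigma+\theta\eta}=\sigma(\theta)$. Also $\langle s,\eta\rangle=0$ by parity. Therefore

$$\begin{aligned}J_\lambda(\sigma+\theta\eta)-J_\lambda(\sigma)&=e^{\sigma(\theta)}-e^{\sigma(0)}+\tfrac\lambda2\theta^2\|\eta\|^2\\&=-\kappa e^{\sigma(0)}|\theta|^{7/4}+O(\theta^2)<0\end{aligned}\tag{9}$$

for all sufficiently small $\theta\ne0$, of either sign.

(i) Take $s=\kappa\psi$ with $0<\kappa<R/\|\psi\|$. Then (8) holds, and (9) violates midpoint convexity inside $B_R$, whatever the value of $\lambda$. If $L_R$ were finite, Theorem 6(iv) would give convexity for large $\lambda$. Hence $L_R=\infty$.

(ii) Let $\sigma=\psi+s$ be a minimizer, which exists by Theorem 3. By Corollary 5, $s\in C^2$. If $s$ were even, then $s(u)=s(0)+O(u^2)$, so (8) would hold with $\kappa=1$ and (9) would contradict minimality. Thus $s$ is not even. The reflection $s\mapsto s(-\,\cdot)$ preserves both the norm and the output (5), so it gives a second minimizer. □
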